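# Routine Bandits: A Short Proof and a Correction of the Regret Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a routine bandit, a learner plays $H$ periods of $T$ steps, each on an unidentified member of a finite set of Gaussian bandits. Saber, Saci, Maillard and Durand proposed the `KLUCB-RB` strategy for this problem, stated a finite-time bound on its sub-optimal pulls, and deduced asymptotic optimality. We show that the finite-time bound is false as stated: on some problems it equals $T^{1+o(1)}$, while the strategy makes at least $T^{5/4-o(1)}$ sub-optimal pulls in expectation. We give a short elementary proof of a corrected bound, which is weaker in one remainder term only. It yields asymptotic optimality in full. It also yields the published inequality, with its constants, whenever the bandit under study occurs in at most $\max\{120,\,0.08\log^3T\}$ periods. The counterexample shows that the modified term cannot be made to decay as a power of $T$.

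**Keywords:** Multi-armed bandits · Transfer learning · KL-UCB · Selection bias

## 1 Introduction

A learner facing a stochastic bandit for $T$ steps must spend about $\log T$ pulls on each sub-optimal arm [4,5]. When the same few bandits keep returning, one would like to pay this price once per bandit rather than once per visit, even if the bandits carry no label. Saber et al. [8] formalized this as the routine bandit problem. Their strategy, `KLUCB-RB`, tests which past periods resemble the current one and adds their samples to a `KLUCB` index. Their main result [8, Theorem 1] bounds its expected number of sub-optimal pulls.

The difficulty in the analysis is that the periods to be reused are chosen after their rewards have been seen. We avoid it by showing that, with high probability, the strategy reuses either all past periods of the current bandit or none. In both cases its indexes are ordinary `KLUCB` indexes on an i.i.d. sequence.

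**Outline and contributions.** We recall the setting (Sec. 2) and the strategy, and state our results (Sec. 3). We then present the upper bound (Sec. 4) and the counterexample (Sec. 5). Complete proofs are in Appendices A and B. We do not prove [8, Theorem 1] for all $H$ and $T$, because it is false in that generality. The contributions are 1) a short proof of a corrected bound, 2) the recovery of the published bound on an explicit range and of asymptotic optimality without restriction, and 3) a counterexample showing that the correction is needed.

## 2 The Routine Bandit Setting

There is a finite set $\mathcal A$ of $A\ge2$ arms and a finite set $\mathcal B$ of bandits. In period $h\in\{1,\dots,H\}$ the learner plays bandit $b_\star^h$ for $T$ steps. The sequence $(b_\star^h)$ is fixed in advance and is not revealed. Arm $a$ of bandit $b$ has mean $\mu_{a,b}$ and gap $\Delta_{a,b}=\max_c\mu_{c,b}-\mu_{a,b}$. We write $N_{a,b}(H,T)$ for its total number of pulls. The regret of the configuration $\nu$ is
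$$R(\nu,H,T)=\sum_{a,b}\Delta_{a,b}\,\mathbb E[N_{a,b}(H,T)].$$

**Related works.** The only earlier analysis of `KLUCB-RB` that we know is that of [8]. It uses thirteen lemmas and a proposition, and imports a peeling inequality from [3]. We keep two of its ideas and prove them afresh: the test is analysed by the triangle inequality, and the non-aggregated index controls which arm is pulled most. In place of peeling we leave a margin below the optimal mean and sum over sample sizes, as in [5, Chapter 8]. The radius of the test comes from the method of mixtures [7].

The counterexample combines two known phenomena. An asymptotically optimal strategy can neglect the best arm for a whole run, with probability $T^{-1-o(1)}$ [1]. Also, sample means are biased once one conditions on the outcome of a bandit experiment [9]. Recent works on data reuse [2,6] study other models and refer to the asymptotic result of [8], which our proof confirms.

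**Assumptions and working conditions.** These are the same as in [8]. Rewards are independent Gaussians of variance one. Each bandit occurs at least once and has a unique optimal arm $a_b^\star$. The bandits are separated, in the sense that
$$\gamma_\nu:=\min_{b\ne b'}\min_{a}\min\{|\mu_{a,b}-\mu_{a,b'}|,1\}>0 .$$
We set $\gamma_\nu=1$ if there is a single bandit, and $\varepsilon_\nu:=\min_b\min_{a\ne a_b^\star}\Delta_{a,b}/2$.

## 3 The `KLUCB-RB` Strategy

**Notations.** After $t$ steps of period $h$, arm $c$ has $N_c^h(t)$ pulls in that period, with reward sum $S_c^h(t)$ and mean $\widehat\mu_c^h(t)$. The *leader* is an arm maximizing $N_c^h(t)$, and the *final leader* is the leader at $t=T$. As in [8], any tie-breaking rule is allowed. Let
$$f(x)=\log x+3\log\log\max\{e,x\},$$
$$\mathrm d(n,\delta)=\sqrt{2\Big(1+\frac1n\Big)\frac{\log(\sqrt{n+1}/\delta)}{n}},\qquad \delta^h(t)=\frac1{4A(h-1)t(t+1)} .$$
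The radius $\mathrm d$ decreases in both $n\ge1$ and $\delta\in(0,1]$.

**Strategy.** We restate [8, Algorithm 1]. Each period starts with one pull of each arm. At time $t\ge A$, the *pool* consists of the periods $k<h$ whose final leader is the current leader and which satisfy
$$|\widehat\mu_c^h(t)-\widehat\mu_c^k(T)|\le \mathrm d\big(N_c^h(t),\delta^h(t)\big)+\mathrm d\big(N_c^k(T),\delta^h(t)\big)\quad\text{for all }c\in\mathcal A. \tag{1}$$
Let $\overline K_t^h$ be the size of the pool. Let $\overline N_c^h(t)$, $\overline S_c^h(t)$ and $\overline\mu_c^h(t)$ be the count, sum and mean of arm $c$ over the pool and the current period together. Step $t+1$ pulls an arm maximizing $u_c^h(t)=\min\{U_c^h(t),\overline U_c^h(t)\}$, where
$$U_c^h(t)=\widehat\mu_c^h(t)+\sqrt{\frac{2f(t)}{N_c^h(t)}},\qquad \overline U_c^h(t)=\overline\mu_c^h(t)+\sqrt{\frac{2f(\overline K_t^hT+t)}{\overline N_c^h(t)}} .$$
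When the pool is empty, as it is in the first period, $\overline U=U$.

**Theoretical guarantees.** Fix a bandit $b$, an arm $a\ne a_b^\star$ and $0<\varepsilon<\varepsilon_\nu$. Let $m$ be the number of periods of $b$, written $\beta_b^HH$ in [8]. Set
$$\kappa=\frac{(\Delta_{a,b}-\varepsilon)^2}2,\qquad C=A(\varepsilon^{-2}+1),\qquad \tau_\nu^h=2x_h\log x_h,$$
$$x_h=8A\Big[\varepsilon_\nu^{-2}+65\gamma_\nu^{-2}\log\big(128A(4h)^{1/3}\gamma_\nu^{-2}\big)\Big].$$
The formula for $\tau_\nu^h$ is given in [8] for $h\ge2$, and we use it for $h=1$ too. Theorem 1 of [8] asserts that, for all $H$ and $T$,
$$\mathbb E[N_{a,b}(H,T)]\le\frac{f(mT)}\kappa+\sum_{h:\,b_\star^h=b}\Big[\tau_\nu^h+4C\Big(5+\frac{8h\,f(hT)}{T\kappa}\Big)\Big]. \tag{2}$$
Our bound differs only in the inner parenthesis. Let
$$\psi(T)=\log^3(T)\,\exp\Big(\tfrac13\min\{\varepsilon,1\}\sqrt{\log T}\Big).$$

**Theorem 1 (Upper bounds).** *For all $H\ge1$, all $T\ge2$ and every tie-breaking rule, `KLUCB-RB` satisfies*
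$$\mathbb E[N_{a,b}(H,T)]\le\frac{f(mT)}\kappa+\sum_{h:\,b_\star^h=b}\Big[\tau_\nu^h+4C\Big(1+\frac{50\,m}{\psi(T)}\Big)\Big]. \tag{3}$$

**Corollary 1 (Published bound and asymptotic optimality).** *Inequality (2) holds whenever $m\le\max\{120,\,0.08\,\psi(T)\}$. Moreover, for every $H$,*
$$\limsup_{T\to\infty}\frac{R(\nu,H,T)}{\log T}\le\sum_{b\in\mathcal B}\sum_{a\ne a_b^\star}\frac2{\Delta_{a,b}} .$$

*Proof.* We have $\tau_\nu^h>10^5$ (Lemma 5), so (2) is trivial for $T\le10^5$. For $T>10^5$ we have $0.08\,\psi(T)>120$. The hypothesis then gives $50m/\psi(T)\le4$, and (3) implies (2). For the second claim, divide (3) by $\log T$, let $T\to\infty$, and then let $\varepsilon\to0$. □

The second claim is exactly [8, Corollary 1]. The next result shows that some restriction is necessary in the first.

**Theorem 2 (Counterexample).** *Fix an integer $p\ge4$, and let $T=A^p$ and $H=3A^{p-1}$. In periods $1,\dots,H-1$, use the bandit $b$ with means $(10,0,-T,\dots,-T)$. In period $H$, use the bandit obtained by adding $1$ to every mean. Break ties in favour of the smallest label. Then, as $A\to\infty$,*
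$$\mathbb E[N_{2,b}(H,T)]\ge A^{2p-3-o(1)} .$$

Here $\gamma_\nu=1$, $\varepsilon_\nu=5$ and $\tau_\nu^h=O(A\log^2A)$. For any fixed $\varepsilon$, the right side of (2) is therefore $A^{p+o(1)}$. Since $2p-3>p$, **inequality (2) fails for large $A$**. Taking $p>2/\alpha$ shows likewise that $\psi(T)$ cannot be replaced by $T^\alpha$ in (3), for any $\alpha>0$.

## 4 Sketch of Proof

We give each period $k$ and arm $c$ an independent infinite table of rewards, read in order [5, Section 4.6]. Let $\widehat\mu_{c,n}^k$ be the mean of its first $n$ entries.

We also list chronologically all the rewards collected from arm $c$ in periods of $b$, and extend this list by independent draws. Whether a reward enters the list is decided before it is seen, so the list is i.i.d. Let $\widetilde\mu_{c,n}$ be the mean of its first $n$ entries. We abbreviate $\mu_c=\mu_{c,b}$ and $\star=a_b^\star$.

The proof uses one family of events, none of which mentions the pool.

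**Definition 1 (Typical samples).** *Let $b_\star^h=b$, $t\ge\tau_\nu^h$ and $r_n=\varepsilon/4+\sqrt{2f(t/8)/n}$. The event $E_t^h$ requires, for all $n\ge1$,*
$$|\widehat\mu_{c,n}^k-\mu_{c,b_\star^k}|\le\mathrm d\big(n,\delta^h(t/8)\big)\quad\text{for all }k\le h,\ c\in\mathcal A, \tag{4}$$
$$\widehat\mu_{\star,n}^h\ge\mu_\star-r_n,\qquad\widetilde\mu_{\star,n}\ge\mu_\star-r_n,\qquad\widehat\mu_{c,n}^h\le\mu_c+r_n\quad\text{for all }c\ne\star. \tag{5}$$
*Condition (4) is omitted when $h=1$.*

A union bound controls its probability.

**Lemma 1 (Typical samples are likely).** *The event $E_t^h$ fails with probability at most $400C/(t\psi(t))$.*

The main step is deterministic. Let $J_h=\{k<h:b_\star^k=b\}$, which is not random.

**Lemma 2 (Exact aggregation).** *Let $b_\star^h=b$ and $\tau_\nu^h\le t\le T$. Suppose that $E_t^h$ holds and that every period of $J_h$ has final leader $\star$. Then, at time $t$ of period $h$, arm $\star$ is the only most pulled arm, the pool is $J_h$, and $u_\star^h(t)\ge\mu_\star-\varepsilon/4$.*

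Applied at $t=T$, the lemma passes its hypothesis on final leaders to the next period of $b$. Applied at $t<T$, it lets us count the pulls of $a$ as in a single run of `KLUCB` of length $mT$. Lemma 1 pays for all other steps. Appendix A gives the details.

## 5 A Critical Setting

The step of [8] that fails is its Lemma 14, as used in the proof of its Lemma 10. There the inequality of [3] is applied to the samples of past periods whose final leader is the current leader. That inequality requires each sample to be included or excluded before it is observed. A final leader, however, depends on the samples of its own period.

The setting of Theorem 2 exploits this dependence. One unlucky period ends with arm 2 as leader. From then on, a period that opens with a poor reward from arm 1 is aggregated with it, stays on arm 2, and joins the same pool. This pool collects almost only poor rewards of arm 1, so the error persists.

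In this section and in Appendix B, $A$ is large and implied constants depend only on $p$. Let $Q$ be the standard Gaussian upper tail, and put
$$M=A^{p-1},\qquad\rho=\sqrt{2f(A)},\qquad\lambda=\sqrt{2f(T)/p},$$
$$w=\lfloor M/\rho^3\rfloor,\qquad q=Q(\rho+11),\qquad\delta_0=\delta^{M+1}(A).$$
Then $\lambda\sim\rho\sim\sqrt{2\log A}$, $f(HT)=O(\rho^2)$ and $q=A^{-1-o(1)}$. The following properties of a period depend on its own tables only.

**Definition 2 (Types of periods).** *A period $h$ of $b$ is*

- *regular if $|\widehat\mu_{c,n}^h-\mu_c|\le\mathrm d(n,\delta_0)$ for all $c$ and $n$;*
- *calm if $\widehat\mu_{2,n}^h+\rho/\sqrt n\ge-1$ for all $n$;*
- *dirty if $\widehat\mu_{1,n}^h+\rho/\sqrt n\le1$ for some $n\ge2$, or if this holds for $n=1$ and the period is not calm;*
- *low if $\widehat\mu_{1,1}^h+\rho<-1$ and it is not dirty (so it is calm);*
- *a seed if it is regular and calm, and the first $p$ entries for arm 1 lie in $[-\lambda-2,-\lambda-1)$.*

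For $M<k\le2M$, let $F_k$ be the intersection of three events.

- **(F1)** Periods $1,\dots,k-1$ are regular and have final leader 1. For $c=1,2$, the mean of all rewards collected from arm $c$ in these periods is within $1/2$ of $\mu_c$.
- **(F2)** Period $k$ is a seed.
- **(F3)** Periods $k+1,\dots,k+w$ are regular, and at least $wq/2$ of them are low. Every initial segment of them contains at least $\rho^3$ times as many low periods as dirty ones.

**Lemma 3 (Probability of the trap).** *Uniformly in $k$, $\mathbb P(F_k)\ge A^{-p-o(1)}$.*

**Lemma 4 (Persistence of the trap).** *On $F_k$, period $k$ has final leader 2. In every low period among $k+1,\dots,k+w$, arm 2 is pulled at all steps after the initialization.*

Theorem 2 follows by summing over $k$ (Appendix B).

## 6 Conclusion

The asymptotic optimality of `KLUCB-RB` follows from one deterministic lemma and two elementary Gaussian estimates. The same argument proves the finite-time bound of [8] for up to order $\psi(T)$ periods of a bandit, which eventually exceeds every power of $\log T$. That bound can fail with $3T^{3/4}$ periods.

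We leave the intermediate range open. Our counterexample also uses a growing number of arms and the smallest-label tie-breaking rule. It does not settle what happens on a fixed instance or under other rules.

## A Proof of Theorem 1

For $b_\star^h=b$ and $0\le t<T$, call $(h,t)$ *good* if $t\ge\tau_\nu^h$, the event $E_t^h$ holds, and $E_T^k$ holds for every $k\in J_h$.

*Times that are not good.* Let $h$ be the $j$-th period of $b$. By Lemma 1 and $\tau_\nu^h>10^5$, the expected number of its times that are not good is at most
$$\tau_\nu^h+1+\sum_{t>10^5}\frac{400C}{t\log^3t}+T(j-1)\frac{400C}{T\psi(T)}\le\tau_\nu^h+3C+\frac{400C(j-1)}{\psi(T)}. \tag{6}$$
Here the series is at most $200C/\log^2(10^5)\le2C$. If $T\le\tau_\nu^h$, the first term alone suffices.

*Good times.* Let $(h,t)$ be good. Since $\tau_\nu^k$ increases with $k$, Lemma 2 at time $T$ shows by induction that every $k\in J_h$ has final leader $\star$. Hence Lemma 2 applies at $(h,t)$.

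Suppose that step $t+1$ pulls $a$, and let $n$ be the number of earlier pulls of $a$ on bandit $b$. Since the pool is $J_h$,
$$\mu_\star-\frac\varepsilon4\le u_\star^h(t)\le u_a^h(t)\le\overline U_a^h(t)\le\widetilde\mu_{a,n}+\sqrt{\frac{2f(mT)}n}.$$
So either $n\le f(mT)/\kappa$ or $\widetilde\mu_{a,n}\ge\mu_a+3\varepsilon/4$. Different pulls have different values of $n\ge1$. By Lemma 6(a) with $y=0$, the expected number of pulls of $a$ at good times is at most
$$\frac{f(mT)}\kappa+\frac{16}{9\varepsilon^2}\le\frac{f(mT)}\kappa+C.$$
Adding (6) for $j=1,\dots,m$ and using $\sum_j(j-1)\le m^2/2$ gives (3). □

The value of $\tau_\nu^h$ enters only through the following computation.

**Lemma 5 (Size of $\tau_\nu^h$).** *If $t\ge\tau_\nu^h$, then $t>10^5$, $t\ge8A$ and $f(t)\le3\varepsilon_\nu^2t/(16A)$. If also $h\ge2$, then $4\,\mathrm d\big(t/(8A),\delta^h(t)\big)<\gamma_\nu$.*

*Proof.* Write $x=x_h$. Since $\log(256\cdot4^{1/3})>6$,
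$$x\ge8A\varepsilon_\nu^{-2}\qquad\text{and}\qquad x\ge520A\gamma_\nu^{-2}\big(6+\tfrac13\log h\big)\ge6240.$$
Thus $17x\le\tau_\nu^h\le x^{3/2}$, which gives the first two claims. As $(\log t)/t$ decreases,
$$\frac{\log t}t\le\frac{\frac32\log x}{2x\log x}=\frac3{4x}.$$
The third claim follows from $f(t)\le2\log t$. Finally, for $n=t/(8A)\ge1$ we have $\sqrt{n+1}/\delta^h(t)\le ht^4$, so
$$\mathrm d\big(n,\delta^h(t)\big)^2\le\frac{32A}t(\log h+4\log t)\le\frac{32A}x\big(\tfrac13\log h+3\big)\le\frac{32\gamma_\nu^2}{520}<\frac{\gamma_\nu^2}{16}.\qquad\square$$

### A.1 Proof of Lemma 1

By Lemma 6(b), condition (4) fails with probability at most $Ah\,\delta^h(t/8)\le32/t^2$. This is at most $32/(t\psi(t))$, because $\psi(t)\le t$ for $t>10^5$.

Let $y=f(t/8)$. For $t>10^5$ we have $e^y\ge t\log^3(t)/16\ge t$. Apply Lemma 6(a) with $\eta=\varepsilon/4$ to the $A+1\le3A/2$ sequences in (5). That condition fails with probability at most
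$$\frac{3A}2\cdot\frac{16}{\varepsilon^2}\,e^{-y-\varepsilon\sqrt{2y}/4}\le\frac{384A\varepsilon^{-2}}{t\psi(t)}.$$
The two bounds add up to at most $400C/(t\psi(t))$. □

### A.2 Proof of Lemma 2

Consider any integer time $s\in[t/8,t]$ of period $h$. By Lemma 5, $s\ge A$.

*The pool at time $s$ is $J_h$ if $\star$ leads, and is empty otherwise.* This is clear for $h=1$. For $h\ge2$, (4) and $\delta^h(s)\le\delta^h(t/8)$ put each empirical mean in (1) within its radius of its true mean. So every $k\in J_h$ passes (1), and it is pooled exactly when $\star$ leads.

Now take a period of another bandit whose final leader is the current leader $c$. Both counts of $c$ in (1) are at least $t/(8A)$. By Lemma 5, both radii are below $\gamma_\nu/4$. The true means differ by at least $\gamma_\nu$, so (1) fails. This proves the claim.

*The index of $\star$ is large.* In either case, $\overline\mu_\star^h(s)$ equals $\widehat\mu_{\star,n}^h$ or $\widetilde\mu_{\star,n}$, with $n=\overline N_\star^h(s)$. Both indexes evaluate $f$ at a point no smaller than $t/8$. Hence (5) gives $u_\star^h(s)\ge\mu_\star-\varepsilon/4$.

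*Arm $\star$ leads at time $t$.* If step $s+1\le t$ pulls $c\ne\star$, then by (5)
$$\mu_\star-\frac\varepsilon4\le U_c^h(s)\le\mu_c+\frac\varepsilon4+2\sqrt{\frac{2f(t)}{N_c^h(s)}}.$$
Since $\mu_\star-\mu_c-\varepsilon/2\ge3\varepsilon_\nu/2$, Lemma 5 yields
$$1\le N_c^h(s)\le\frac{32f(t)}{9\varepsilon_\nu^2}\le\frac{2t}{3A}.$$
So each sub-optimal arm is pulled at most $2t/(3A)$ times between $s_0=\lceil t/8\rceil$ and $t$. If some $c\ne\star$ had $N_c^h(t)\ge N_\star^h(t)$, we would get
$$t\le N_c^h(t)+\sum_{c'\ne\star}N_{c'}^h(t)\le2s_0+\frac{2t}3<t.$$
Thus $\star$ is the only most pulled arm at time $t$. The first two claims at $s=t$ complete the proof. □

### A.3 Tools from Concentration of Measure

Both estimates are classical [5,7].

**Lemma 6 (Gaussian deviations).** *Let $Z_n$ be the mean of the first $n$ terms of an i.i.d. standard Gaussian sequence.*

*(a) For $\eta>0$ and $y\ge0$, $\ \sum_{n\ge1}\mathbb P\big(Z_n\ge\eta+\sqrt{2y/n}\big)\le\eta^{-2}e^{-y-\eta\sqrt{2y}}$.*

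*(b) For $0<\delta<1$, $\ \mathbb P\big(\exists n\ge1:|Z_n|>\mathrm d(n,\delta)\big)\le\delta$.*

*Proof.* (a) Since $Q(z)\le\frac12e^{-z^2/2}$ for $z\ge0$, the $n$-th term is at most $\frac12e^{-y-\eta\sqrt{2y}}e^{-n\eta^2/2}$. Moreover $\sum_{n\ge1}e^{-n\eta^2/2}\le2/\eta^2$.

(b) Average the martingales $\exp(\theta nZ_n-n\theta^2/2)$ over a standard Gaussian $\theta$. This gives the nonnegative martingale
$$W_n=\frac1{\sqrt{n+1}}\exp\Big(\frac{n^2Z_n^2}{2(n+1)}\Big),\qquad W_0=1.$$
The inequality $|Z_n|>\mathrm d(n,\delta)$ is equivalent to $W_n>1/\delta$. Ville's maximal inequality gives $\mathbb P(\sup_nW_n>1/\delta)\le\delta$. □

## B Proof of Theorem 2

On $F_k$, period $k$ is the first with final leader 2, so the events $F_k$ are disjoint. By Lemmas 3 and 4,
$$\mathbb E[N_{2,b}(H,T)]\ge M\cdot A^{-p-o(1)}\cdot\frac{wq}2\cdot(T-A)=A^{2p-3-o(1)}.\qquad\square$$

### B.1 Proof of Lemma 3

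The events (F1), (F2) and (F3) depend on disjoint sets of tables, so they are independent. By Lemma 6, a period fails to be regular with probability at most $A\delta_0\le A^{-p-1}$, and fails to be calm with probability at most $e^{-f(A)}\le1/A$. In particular, all periods of $b$ are regular with probability $1-o(1)$.

*Event (F1).* Apply Lemmas 1 and 2 with $\varepsilon=1$ and $t=T\ge\tau_\nu^H$. The first $2M$ periods all have final leader 1, except with probability $O(MA/(T\psi(T)))=o(1)$. Each of the two means in (F1) is some $\widetilde\mu_{c,n}$ with $n\ge M$. It is therefore within $1/2$ of $\mu_c$, except with probability at most $2\sum_{n\ge M}e^{-n/8}=o(1)$. So (F1) has probability $1-o(1)$.

*Event (F2).* Calmness depends only on the table of arm 2, and $p\lambda^2/2=f(T)$. Hence the probability of a seed is at least
$$(1-1/A)(2\pi)^{-p/2}e^{-p(\lambda+12)^2/2}-A^{-p-1}=A^{-p-o(1)}.$$

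*Event (F3).* We use $Q(x+z)\le e^{-xz}Q(x)$ for $x,z\ge0$, and $9\sqrt2>12$. A period is dirty with probability at most
$$\sum_{n\ge2}Q(\rho+9\sqrt n)+\frac{Q(\rho+9)}A\le q\sum_{n\ge2}e^{-\rho(9\sqrt n-11)}+A^{-2}=O(qe^{-\rho}).$$
It is thus low with probability $(1-o(1))q$. Since $wq\to\infty$, Chebyshev's inequality gives at least $wq/2$ low periods with probability $1-o(1)$.

Extend the $w$ periods to an infinite i.i.d. sequence of tables, and list those that are low or dirty. The items of this list are independently dirty with probability $\theta=O(e^{-\rho})$. Let $L=\lceil\rho^3\rceil+1$. If the condition on initial segments fails, then for some $i\ge1$ at least $i$ of the first $iL$ items are dirty. This has probability at most
$$\sum_{i\ge1}\binom{iL}i\theta^i\le\sum_{i\ge1}(eL\theta)^i=o(1).$$
So (F3) has probability $1-o(1)$. □

### B.2 Proof of Lemma 4

We work on $F_k$, at times $A\le t\le T$ of periods $k\le h\le k+w$. We omit $h$ and $t$ when they are clear. By regularity, there is a constant $B$ such that
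$$|\widehat\mu_{c,n}^j-\mu_c|^2\le B\rho^2/n\qquad\text{for all }j\le k+w,\ c\in\mathcal A,\ n\le T. \tag{7}$$

**Step 1: pools and indexes.** Since $\delta^h(t)\le\delta_0$, regularity implies that (1) always holds. The pool is therefore the set of all earlier periods whose final leader is the current leader.

By (7), every index is within $O(\rho)$ of the true mean of its arm. So arms $c\ge3$ are never pulled after the initialization. The leader is 2 if $N_2>N_1$, and is 1 otherwise.

Suppose that arm 1 leads. The aggregate contains periods $1,\dots,k-1$ and at most $w+1$ others, and $\overline N_c\ge M$. By (F1), (7) and the Cauchy–Schwarz inequality, for $c=1,2$,
$$|\overline\mu_c-\mu_c|\le\tfrac12+O\big(\rho\sqrt{w/M}\big)=\tfrac12+o(1).$$
The exploration term of $\overline U_c$ is $o(1)$. Hence $\overline U_1>1$ and $|\overline U_2|\le1$.

Suppose that arm 2 leads. If the pool is empty, then $\overline U_2=U_2$. If it has $K\ge1$ periods, then $\overline N_2\ge KT/A$ and $|\overline S_2|=O(K\rho\sqrt T)$. So $\overline\mu_2=o(1)$ and $\overline U_2\ge-1$.

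These estimates give two facts.

- **(a)** We always have $u_2\ge\min\{U_2,-1\}$. In a calm period, $u_2\ge-1$.
- **(b)** If arm 2 is chosen while arm 1 leads, then $U_1\le1$.

**Step 2: the seed.** In period $k$, once $N_1=p$ we have
$$u_1\le U_1<-\lambda-1+\sqrt{2f(T)/p}=-1\le u_2.$$
So arm 1 is pulled at most $p$ times. For $t\ge T/2$ it follows that $N_2\ge T/3$, arm 2 leads, the pool is empty, and $u_2=o(1)$. If $N_1<p$ at such a time, then
$$u_1=U_1\ge-\lambda-2+\sqrt{2f(T/2)/(p-1)}.$$
The right side tends to infinity with $A$, so arm 1 is pulled. The seed therefore ends with leader 2, with $N_1=p$ and with $S_1+N_1\le-p\lambda$.

**Step 3: the following periods.** We prove by chronological induction that, whenever arm 2 leads in a period $h\in(k,k+w]$:

- **(I)** $N_1\le B\rho^2$. If the period is not dirty, then it is calm, $N_1=1$ and $S_1\le1-\rho$.
- **(II)** $\overline U_1<-1$.

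First note what (II) implies for a low period. At $t=A$ we have $u_1\le U_1<-1\le u_2$, so arm 2 is pulled and takes the lead. By (II) and (a), it is then pulled until the end. Thus (II) proves the lemma. During the induction, it also shows that all low periods in $(k,h)$ have final leader 2.

*Proof of (I) at time $t$.* Arm 1 leads at time $A$, so $t>A$.

Suppose that arm 1 led at time $t-1$. Then step $t$ pulled arm 2, and (b) gives $\widehat\mu_{1,n}^h+\rho/\sqrt n\le1$ for $n=N_1$. Since $\mu_1=10$, (7) gives $n\le B\rho^2$. The rest of (I) follows from the definition of a dirty period.

Suppose that arm 2 led at time $t-1$. If step $t$ pulled arm 2, then (I) is inherited. If it pulled arm 1, then (II) and (a) at time $t-1$ give $U_2<-1$. The period is then not calm, so it is dirty by (I) at time $t-1$. Also $\widehat\mu_2<-1$, so (7) gives $N_2\le B\rho^2$. Since arm 2 still leads at time $t$, we get $N_1<N_2\le B\rho^2$.

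*Proof of (II) at time $t$.* The aggregate consists of the seed and $K\ge1$ later periods, the current one included. The pool thus has size $K$. Let $D$ of these $K$ periods be dirty. All low periods in $(k,h]$ are among the $K$ periods, so (F3) gives $D\le K/\rho^3$.

By (I) and (7), a dirty period contributes $O(\rho^2)$ to both $\overline N_1$ and $\overline S_1$. Each of the other $K-D$ periods contributes one reward, of value at most $1-\rho$. With Step 2, this gives
$$\overline N_1\le p+K+O(K/\rho),\qquad\overline S_1+\overline N_1\le-p\lambda-K\rho+O(K).$$
Next, $f(KT+t)\le f(T)+4\log(K+1)$, so $2f(KT+t)\le p\lambda^2+8K$. Using $\sqrt{p\overline N_1}\le(p+\overline N_1)/2$, we obtain
$$\sqrt{2f(KT+t)\,\overline N_1}\le\lambda\sqrt{p\overline N_1}+\sqrt{8K\overline N_1}\le p\lambda+\frac{K\lambda}2+O(K).$$
Consequently,
$$\overline N_1(\overline U_1+1)=\overline S_1+\overline N_1+\sqrt{2f(KT+t)\,\overline N_1}\le-K\Big(\rho-\frac\lambda2-O(1)\Big).$$
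This is negative for large $A$, because $\lambda\sim\rho\to\infty$. Hence (II) holds, and the induction is complete. □
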